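\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A short proof of double barrier optimality under spectrally positive Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yan and Yu proved that a regime-modulated double barrier strategy solves De Finetti's dividend problem with capital injection when the risk process is a spectrally positive Markov additive process with finitely many regimes and finite first moments. We give a short, self-contained proof of their theorem. Discounting is treated as killing. Brouwer's theorem supplies barriers from each of which the probability of reaching zero before being killed is the reciprocal of the unit cost of capital. Optimality follows by comparing strategies at the last zero of the candidate surplus before the killing time. The proof uses no scale functions, dynamic programming or stochastic calculus, and no concavity or smoothness of the value function.
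\end{abstract}

\section{Introduction}

In the bail-out version of De Finetti's problem, shareholders collect dividends and must keep the company solvent with capital that costs $\phi>1$ per unit. When the risk process is a L\'evy process, the natural policy is to reflect the surplus at $0$ and at an upper barrier. Its optimality was proved by \cite{APP07} for spectrally negative processes, by \cite{BKY13} for spectrally positive ones, and by \cite{Noba21} for a large class with two-sided jumps. These proofs analyse the value of a candidate strategy, establish its smoothness and verify a variational inequality.

Under regime switching the upper barrier depends on the regime. \cite{WYY22} proved the optimality of such a strategy for spectrally positive Markov additive processes. Following the scheme of \cite{JP12} and \cite{NPY20}, they solve a one-regime problem with a final payoff by scale functions and It\^o's formula, and join the regimes by dynamic programming and contraction mappings. \cite{MNPY24} extend this scheme to two-sided jumps, with path perturbations in place of scale functions. \cite{Noba26} allows a general modulating process and avoids It\^o's formula. That paper treats dividends paid at renewal times by dynamic programming on concave functions, and recovers the continuous-time result by letting the gaps between payment dates shrink.

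This paper proves the theorem of \cite{WYY22} directly, without solving any intermediate control problem. Let $\zeta$ be a killing time whose hazard rate is the discount rate, so that dividends $D$ and injections $R$ are worth $\E[D_\zeta-\phi R_\zeta]$. We choose the barriers so that, from each of them, the surplus reaches $0$ before $\zeta$ with probability $1/\phi$. Let $(D^*,R^*)$ be the resulting double barrier strategy. For any strategy, let $\widehat D$ and $\widehat R$ be the amounts paid and injected up to the last zero before $\zeta$ of the surplus under $(D^*,R^*)$. The verification is then the single line
\begin{equation}\label{chain}
\E[D_\zeta-\phi R_\zeta]\;\le\;\phi\,\E[\widehat D-\widehat R]\;\le\;\phi\,\E[\widehat{D^*}-\widehat{R^*}]\;=\;\E[D^*_\zeta-\phi R^*_\zeta].
\end{equation}
The outer relations hold because a dividend is followed by such a zero with probability at least $1/\phi$, and exactly $1/\phi$ if it is paid by $D^*$. The middle one holds path by path: when the candidate has no surplus left, no solvent strategy can have made a larger net payout. Apart from Brouwer's theorem and the existence of reflected paths, we use only the textbook facts listed in Section \ref{sec:prelim}. Unlike the original proof, ours gives neither scale function formulas nor an iteration for computing the barriers.

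Several ingredients have precedents. For one regime, our barrier equation is that of \cite{BKY13}, in the ruin-time form used by \cite{Noba21} and \cite{MNPY24}. For Markov additive models with periodic dividends, \cite{Noba26} characterizes the optimal barriers by Laplace transforms of hitting times. Remark 3.1 there also suggests a ruin-time condition of our type, without verifying its sufficiency. The chain \eqref{chain} is a complementary slackness argument, in the spirit of the first-order conditions and duality for singular control in \cite{BR01}, \cite{BEK04} and \cite{BK17}. Splitting a control at its level-crossing times is a standard device; see \cite{EKK88} and \cite{GT08}. Our contribution is the comparison at the last zero, together with the direct solution of the barrier equations.

Section \ref{sec:model} states the problem and the theorem and collects the preliminaries. Section \ref{sec:aux} finds the barriers from an auxiliary ruin problem. Section \ref{sec:opt} proves that they are optimal.

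\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Problem Formulation}

Let $Y$ be a Markov chain on a finite set $\cE$, which leaves state $i$ at rate $\lambda_i\ge0$. While $Y=i$, the risk process $X$ moves as a spectrally positive L\'evy process $X^i$, that is, one that has no negative jumps and is not a subordinator. At each switch from $i$ to $j$, it jumps by a fresh copy of a random variable $J_{ij}\le0$. The chain, the L\'evy processes and these jumps are independent. The pair $(X,Y)$ is c\`adl\`ag and Markov with respect to a filtration $(\cF_t)$ satisfying the usual conditions, and it starts from $(x,i)$ under $\Pp_{x,i}$. As in \citet[Sections 2.2 and 4]{WYY22}, we assume that
\begin{equation}\label{moments}
\E|X^i_1|<\infty\quad\text{and}\quad \E|J_{ij}|<\infty\qquad\text{for all } i,j.
\end{equation}

Fix $\phi>1$ and discount rates $\delta_i>0$, and put $A_t:=\int_0^t\delta_{Y_s}\dd s$. By an \emph{increasing process} we mean an adapted, non-decreasing, c\`adl\`ag process $F$ with $F_{0-}=0$. Its measure $\dd F$ on $[0,\infty)$ has mass $F_0$ at $0$, which is included in all integrals. A pair $(D,R)$ of increasing processes is an \emph{admissible strategy} if, almost surely,
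\[
U_t:=X_t-D_t+R_t\ge0\quad\text{for all }t\ge0,\qquad \int_0^\infty e^{-A_t}\dd R_t<\infty .
\]
Its expected net present value and the value function of the problem are
\begin{equation}\label{goal}
V_{D,R}(x,i):=\E_{x,i}\left[\int_0^\infty e^{-A_t}\dd D_t-\phi\int_0^\infty e^{-A_t}\dd R_t\right],\qquad V:=\sup_{(D,R)\text{ admissible}}V_{D,R}.
\end{equation}

For $\bb=(b_i)\in(0,\infty)^{\cE}$, the \emph{regime-modulated double barrier strategy} is the pair of increasing processes $(D^\bb,R^\bb)$ whose surplus $U^\bb=X-D^\bb+R^\bb$ satisfies
\begin{equation}\label{skor}
\begin{gathered}
0\le U^\bb_t\le b_{Y_t}\quad\text{for all }t\ge0,\\
\dd D^\bb\text{ is carried by }\{t:U^\bb_t=b_{Y_t}\},\qquad
\dd R^\bb\text{ is carried by }\{t:U^\bb_t=0\}.
\end{gathered}
\end{equation}
It is built by applying, from each switch to the next, the usual two-sided reflection on a fixed interval. This reflection is uniquely defined and non-anticipating for every c\`adl\`ag path; see \cite{KLRS07}. We write $V_{0,\bb}$ for the value of this strategy.

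The following is Theorem 2.1 of \cite{WYY22}. Its proof is completed in Section \ref{sec:opt}, which shows that any solution of the equations \eqref{barrier} below can serve as $\bb^*$.

\begin{thm}\label{main}
In the model above, with \eqref{moments} in force, there is $\bb^*\in(0,\infty)^{\cE}$ such that $(D^{\bb^*},R^{\bb^*})$ is admissible and
\[
V_{0,\bb^*}(x,i)=V(x,i)\qquad\text{for all }(x,i)\in[0,\infty)\times\cE .
\]
\end{thm}

\subsection{Some preliminaries on Markov additive processes and killing}\label{sec:prelim}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $S$ is a stopping time, then on $\{S<\infty\}$ and given $\cF_S$, the process $(X_{S+t}-X_S,Y_{S+t})_{t\ge0}$ has law $\Pp_{0,Y_S}$.
\item[(F2)] If stopping times $S_n$ increase to $S$, then $X_{S_n}\to X_S$ almost surely on $\{S<\infty\}$.
\item[(F3)] Under each $\Pp_{0,i}$, we have $\inf\{t>0:X_t<0\}=0$ almost surely.
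\end{itemize}
The first two are the strong Markov property and quasi-left-continuity of the Feller process $(X,Y)$; see \citet[Chapter I]{BG68}. The third holds because $Y$ stays at $i$ for a positive time and the spectrally negative process $-X^i$ enters $(0,\infty)$ immediately; see \citet[Theorem VII.1]{Ber96}.

Enlarge the probability space by a standard exponential variable $\mathbf e$ independent of $\cF_\infty$, and define the killing time $\zeta\in(0,\infty)$ by $A_\zeta=\mathbf e$. The filtration is unchanged, so strategies do not observe $\zeta$. We use the conventions $\inf\emptyset=\infty$ and $e^{-A_\infty}=0$. For every $\cF_\infty$-measurable time $S$ and, by Fubini's theorem, every increasing process $F$,
\begin{equation}\label{kill}
\Pp_{x,i}(S\le\zeta\mid\cF_\infty)=e^{-A_S},\qquad
\E_{x,i}[F_\zeta\mid\cF_\infty]=\int_0^\infty e^{-A_t}\dd F_t .
\end{equation}

\begin{lem}\label{lem:kill}
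The variable $H:=\sup_{t\le\zeta}|X_t|$ is integrable under each $\Pp_{x,i}$. An admissible strategy with $\E_{x,i}[R_\zeta]=\infty$ has value $-\infty$. For any other admissible strategy, $D_\zeta$ is integrable and $V_{D,R}(x,i)=\E_{x,i}[D_\zeta-\phi R_\zeta]$.
\end{lem}

\begin{proof}
An integrable L\'evy process has an integrable maximum modulus on $[0,1]$; see \citet[Theorem 25.18]{Sato99}. So there is a finite bound $m$ for all $\E\sup_{s\le1}|X^j_s|$ and $\E|J_{jk}|$. Conditioning on $Y$ gives $\E_{0,i}\sup_{s\le1}|X_s|\le c:=m(1+2\max_j\lambda_j)$, and (F1) then gives $\E_{x,i}\sup_{s\le t}|X_s|\le|x|+c(1+t)$. Given $\cF_\infty$, the density of $\zeta$ is at most $(\max_j\delta_j)e^{-t\min_j\delta_j}$. Hence $H$ is integrable.

Since $U_\zeta\ge0$, we have $D_\zeta\le R_\zeta+H$. By \eqref{kill}, the payoff inside the expectation in \eqref{goal} is therefore at most $\E_{x,i}[H\mid\cF_\infty]-(\phi-1)\E_{x,i}[R_\zeta\mid\cF_\infty]$. These two bounds and \eqref{kill} give the remaining claims.
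\end{proof}

\section{Auxiliary Ruin Problem and the Choice of Barriers}\label{sec:aux}

For $\bb\in[0,\infty)^{\cE}$ and $0\le t\le u$, define
\begin{equation}\label{defQ}
Q^\bb_{t,u}:=\inf_{t\le s\le u}\big(b_{Y_s}+X_u-X_s\big),\qquad
\kappa^\bb_t:=\inf\{u\ge t:Q^\bb_{t,u}\le0\},
\end{equation}
and put $\kappa^\bb_\infty:=\infty$. The process $u\mapsto Q^\bb_{t,u}$ is adapted and right-continuous. It is the surplus of a company that starts on the barrier at time $t$, pays out any excess over the barrier and receives no capital. Thus $\kappa^\bb_t$ is the ruin time of that company. Let
\[
p_i(\bb):=\Pp_{0,i}(\kappa^\bb_0\le\zeta)=\E_{0,i}\big[\exp(-A_{\kappa^\bb_0})\big].
\]
By \eqref{kill} and (F1), every stopping time $S$ satisfies
\begin{equation}\label{restart}
\Pp_{x,i}(\kappa^\bb_S\le\zeta)=\E_{x,i}\big[e^{-A_S}p_{Y_S}(\bb);\,S<\infty\big].
\end{equation}
We want all the $p_i$ to equal $1/\phi$. This requires continuity and a bound for large barriers.

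\begin{lem}\label{lem:cont}
Each $p_i$ is continuous on $[0,\infty)^{\cE}$.
\end{lem}

\begin{proof}
Fix $\bb$, and write $Q_u:=Q^\bb_{0,u}$ and $\tau(a):=\inf\{u\ge0:Q_u\le a\}$. If $\max_j|b'_j-b_j|\le\varepsilon$, then $|Q^{\bb'}_{0,u}-Q_u|\le\varepsilon$ for all $u$, so
\begin{equation}\label{sandwich}
\tau(\varepsilon)\le\kappa^{\bb'}_0\le\tau(-\varepsilon).
\end{equation}
Let $S$ be the increasing limit of the stopping times $S_n:=\tau(1/n)$. On $\{S<\infty\}$, for $u\ge S$,
\[
Q_u\le Q_{S_n}+X_u-X_{S_n}\le 1/n+X_u-X_{S_n}.
\]
Hence $Q_u\le X_u-X_S$ by (F2). By (F1) and (F3), the right-hand side is strictly negative at times $u>S$ arbitrarily close to $S$. So both bounds in \eqref{sandwich} tend to $S$ almost surely as $\varepsilon\downarrow0$. This is also true on $\{S=\infty\}$. Thus $\kappa_0^{\bb'}\to\kappa_0^\bb$ almost surely as $\bb'\to\bb$, and bounded convergence applies.
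\end{proof}

\begin{lem}\label{lem:large}
With $\beta:=\max_j\lambda_j/(\lambda_j+\delta_j)<1$, we have
\[
p_i(\bb)\le\Pp_{0,i}(2H\ge b_i)+\beta\max_jp_j(\bb).
\]
\end{lem}

\begin{proof}
Work under $\Pp_{0,i}$ and let $T$ be the first switching time. Suppose that $2H<b_i$ and $u:=\kappa^\bb_0\le\zeta$. Then $Q^\bb_{0,u}\le0$, while the terms with $s<T$ in its defining infimum are at least $b_i-2H>0$. Hence $T\le u$ and $Q^\bb_{T,u}\le0$, so $\kappa^\bb_T\le\zeta$. Since $\E_{0,i}[e^{-A_T}]=\lambda_i/(\lambda_i+\delta_i)$, identity \eqref{restart} bounds the probability of this last event by $\beta\max_jp_j(\bb)$.
\end{proof}

\begin{prop}\label{prop:barrier}
There is $\bb^*\in(0,\infty)^{\cE}$ such that
\begin{equation}\label{barrier}
p_i(\bb^*)=1/\phi\qquad\text{for all }i\in\cE.
\end{equation}
\end{prop}

\begin{proof}
Choose $K>0$ with $\Pp_{0,i}(2H\ge K)\le(1-\beta)/\phi$ for all $i$. By Lemma \ref{lem:cont}, the formula
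\[
\Gamma_i(\bb):=\min\big\{K,\,(b_i+p_i(\bb)-1/\phi)^+\big\}
\]
defines a continuous map of the cube $[0,K]^{\cE}$ into itself. By Brouwer's theorem it has a fixed point $\bb^*$.

If $b^*_i=0$, then ruin is immediate under $\Pp_{0,i}$, so $p_i(\bb^*)=1$ and $\Gamma_i(\bb^*)>0$, a contradiction. Thus every $b_i^*$ is positive, and the fixed point equation gives $p_i(\bb^*)\ge1/\phi$, with equality unless $b^*_i=K$.

It remains to show that $p_i(\bb^*)\le1/\phi$ for an index $i$ maximizing $p_i(\bb^*)$. This is already known if $b_i^*<K$. If $b^*_i=K$, it follows from Lemma \ref{lem:large}, which gives $p_i(\bb^*)\le(1-\beta)/\phi+\beta p_i(\bb^*)$.
\end{proof}

\section{Optimality of the Double Barrier Strategy}\label{sec:opt}

Fix a solution $\bb^*$ of \eqref{barrier} and an initial state $(x,i)$. We write $\Pp,\E$ for $\Pp_{x,i},\E_{x,i}$, and $D^*,R^*,U^*,Q,\kappa$ for the objects in \eqref{skor} and \eqref{defQ} with $\bb=\bb^*$. By \eqref{restart}, \eqref{barrier} and \eqref{kill},
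\begin{equation}\label{balance}
\phi\,\Pp(\kappa_S\le\zeta)=\Pp(S\le\zeta)\qquad\text{for every stopping time }S.
\end{equation}
Let $\eta_t:=\inf\{u\ge t:U^*_u=0\}$ and $\eta_\infty:=\infty$. By right-continuity, $U^*$ vanishes at $\eta_t$ when $\eta_t<\infty$. The first lemma says that reaching zero takes longest from the barrier.

\begin{lem}\label{lem:path}
For all $t\ge0$ we have $\eta_t\le\kappa_t$, with equality if $U^*_t=b^*_{Y_t}$.
\end{lem}

\begin{proof}
For $t\le s\le u$,
\begin{equation}\label{incr}
U^*_u=U^*_s+X_u-X_s-(D^*_u-D^*_s)+(R^*_u-R^*_s).
\end{equation}
If $u<\eta_t$, the last term vanishes by \eqref{skor}, so $U^*_u\le b^*_{Y_s}+X_u-X_s$. Taking the infimum over $s$ gives $Q_{t,u}\ge U^*_u>0$. Hence $\eta_t\le\kappa_t$.

Now suppose that $U^*_t=b^*_{Y_t}$, and let $u\ge t$. The set $B:=\{s\in[t,u]:U^*_s=b^*_{Y_s}\}$ is non-empty and carries the restriction of $\dd D^*$ to $[t,u]$. Therefore $\sup_{s\in B}D^*_s=D^*_u$. For $s\in B$, \eqref{incr} gives $U^*_u\ge Q_{t,u}-(D^*_u-D^*_s)$. Thus $U^*_u\ge Q_{t,u}$ for all $u\ge t$, and so $\kappa_t\le\eta_t$.
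\end{proof}

Let $\cZ:=\{u\in[0,\zeta]:U^*_u=0\}$. For an increasing process $F$, define
\[
\widehat F:=\sup_{u\in\cZ}F_u=\dd F\Big(\bigcup_{u\in\cZ}[0,u]\Big),
\]
with $\widehat F:=0$ if $\cZ$ is empty. The second expression shows that $F\mapsto\widehat F$ is additive. Together with \eqref{skor}, it also gives
\begin{equation}\label{hatR}
\widehat F\le F_\zeta,\qquad \widehat{R^*}=R^*_\zeta .
\end{equation}
The next lemma is the counterpart of \eqref{hatR} for dividends.

\begin{lem}\label{lem:key}
Every increasing process $F$ satisfies $\E[F_\zeta]\le\phi\,\E[\widehat F]$. Equality holds if $\dd F$ is carried by $\{t:U^*_t=b^*_{Y_t}\}$.
\end{lem}

\begin{proof}
For $a>0$, consider the stopping time $S_a:=\inf\{t\ge0:F_t>a\}$. Since $F$ is non-decreasing and right-continuous,
\[
\{F_\zeta>a\}\subseteq\{S_a\le\zeta\}\subseteq\{F_\zeta\ge a\},\qquad
\{\widehat F>a\}\subseteq\{\eta_{S_a}\le\zeta\}\subseteq\{\widehat F\ge a\}.
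\]
Hence, by \eqref{balance} and Lemma \ref{lem:path},
\begin{align*}
\E[F_\zeta]=\int_0^\infty\Pp(S_a\le\zeta)\,\dd a
&=\phi\int_0^\infty\Pp(\kappa_{S_a}\le\zeta)\,\dd a\\
&\le\phi\int_0^\infty\Pp(\eta_{S_a}\le\zeta)\,\dd a=\phi\,\E[\widehat F].
\end{align*}
Suppose that $\dd F$ is carried by $\{t:U^*_t=b^*_{Y_t}\}$. On $\{S_a<\infty\}$ we have $F_{S_a-}\le a<F_{S_a+\varepsilon}$ for every $\varepsilon>0$, so each interval $[S_a,S_a+\varepsilon]$ meets that set. By right-continuity of $U^*$ and $Y$, the time $S_a$ itself belongs to it. Lemma \ref{lem:path} then gives $\eta_{S_a}=\kappa_{S_a}$, and the inequality above is an equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\bb^*$ from Proposition \ref{prop:barrier}.

\emph{Admissibility.} On $\cZ$ we have $R^*=D^*-X$. With \eqref{hatR} and $U^*_\zeta\ge0$, this gives
\[
R^*_\zeta\le\widehat{D^*}+H,\qquad D^*_\zeta\le R^*_\zeta+H\le\widehat{D^*}+2H .
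\]
The equality case of Lemma \ref{lem:key}, applied to $F=D^*\wedge n$, yields
\[
\phi\,\E[\widehat{D^*}\wedge n]=\E[D^*_\zeta\wedge n]\le\E[\widehat{D^*}\wedge n]+2\E[H].
\]
Rearranging and letting $n\to\infty$, we get $\E[\widehat{D^*}]\le2\E[H]/(\phi-1)<\infty$. So $R^*_\zeta$ is integrable, and $(D^*,R^*)$ is admissible by \eqref{kill}.

\emph{Optimality.} Let $(D,R)$ be admissible. By Lemma \ref{lem:kill} we may assume that $R_\zeta$ and $D_\zeta$ are integrable. For $u\in\cZ$,
\[
D_u-R_u\le X_u=D^*_u-R^*_u,\qquad\text{so}\qquad D_u+R^*_u\le D^*_u+R_u .
\]
Taking suprema over $\cZ$ and using additivity, we obtain $\widehat D-\widehat R\le\widehat{D^*}-\widehat{R^*}$. Lemma \ref{lem:key} and \eqref{hatR} now give
\[
\E[D_\zeta-\phi R_\zeta]\le\phi\,\E[\widehat D-\widehat R]\le\phi\,\E[\widehat{D^*}-\widehat{R^*}]=\E[D^*_\zeta-\phi R^*_\zeta].
\]
By Lemma \ref{lem:kill}, this says that $V_{D,R}(x,i)\le V_{0,\bb^*}(x,i)$.
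\end{proof}

\end{document}
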